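# Exact Decay Rates for Weakly Coupled Systems with Different Speeds and Partial Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ second order evolution equations, coupled and damped through constant symmetric nonnegative matrices. The damping matrix has a kernel of dimension $n\geqslant1$. For equal speeds, Rao and Zhang obtained a polynomial decay rate independent of $N$, and proposed an extension to different speeds. We show that this independence is then lost, and determine by how much. Suppose that the damping is bounded, stabilizes the scalar equation exponentially, and satisfies a commutator condition and a unique continuation condition. Then a strongly stable system decays either exponentially or exactly like $t^{-1/(2p)}$, where $p\leqslant n(n+1)$ is an integer determined by the matrices alone. All these integers occur, and $p=n(n+1)$ occurs for every choice of pairwise distinct speeds, however close. If the speed and damping matrices commute, the sharp bound is $p\leqslant n(n-1)+2$. The examples come from an inverse theorem for Kalman determinants of real symmetric pencils. The results apply to waves and plates with local viscous damping.

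*Keywords: weakly coupled systems, different speeds, polynomial stability, Kalman's rank condition, optimal decay rate*

## 1. Introduction and the main results

Consider two infinite-dimensional complex Hilbert spaces $H_1\subset H_0$ with dense and compact embedding, and let $H_{-1}$ be the dual of $H_1$ with pivot $H_0$. The duality map $L:H_1\to H_{-1}$ has eigenvalues $0<\mu_1\leqslant\mu_2\leqslant\cdots\to\infty$, with eigenvectors $\phi_k$ orthonormal in $H_0$. Let $g$ be bounded from $H_1$ into a Hilbert space $Z$. This paper concerns the system
$$U''+C\mathcal LU+AU+D\mathcal G^*\mathcal GU'=0,\tag{1.1}$$
where $U$ has $N$ components, on each of which $\mathcal L$ and $\mathcal G$ act as $L$ and $g$. The matrices $C,A,D$ are real and symmetric, with $C>0$ and $A,D\geqslant0$. The eigenvalues $c_1,\dots,c_N$ of $C$ are the squared speeds. We put
$$n=\dim\operatorname{Ker}D,\qquad 1\leqslant n\leqslant N-1 .$$

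Rao and Zhang [14] treated $C=I$. They assumed Kalman's rank condition for $(A,D)$, smallness of $\|AD-DA\|$, exponential stability of the scalar equation, and
$$\|gu\|_Z\leqslant c\|u\|_{H_1}^r\|u\|_{H_0}^{1-r}\quad\text{for some }0\leqslant r\leqslant1.\tag{1.2}$$
They proved that classical solutions decay like $t^{-1/(2+2r)}$, whatever $N$ is. The third of their open problems is to build a theory for different speeds. We determine the best rates that such a theory can give for interior damping.

Indirect damping goes back to Russell [15] and, for weak coupling, to Alabau, Cannarsa and Komornik [1]. For two waves with different speeds and global viscous damping, Oquendo and Raya [12] found the optimal rate $t^{-1/4}$, and Ha [7] computed the asymptotic constants. With boundary damping, the arithmetic of the speeds intervenes [10].

In controllability, the frequency-dependent Kalman condition used below was introduced for parabolic systems in [2], and the separation of waves with different speeds is exploited in [11]. For first order hyperbolic systems, Kalman's condition is linked to decay in [4], and [16] gives models whose loss of regularity grows linearly with their size. We know of no earlier determination of the worst rate for (1.1) with general $N$.

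A chain of equations damped at one end also has a linear loss. One might expect this to be the worst case, since the damping has to cross every equation. In fact the worst loss is quadratic. For local viscous damping as in Section 4, the rates compare as follows.

| System | Decay rate |
|---|---|
| equal speeds [14] | $t^{-1/2}$ |
| distinct speeds, chain with $n=N-1$ | $t^{-1/(4n)}$ |
| distinct speeds, $C$ and $D$ diagonal, worst stable choice of $A$ | $t^{-1/(2n^2-2n+4)}$ |
| distinct speeds, worst stable choice of $A$ and $D$ | $t^{-1/(2n^2+2n)}$ |

The proof has two parts. First, we show that local and global damping give comparable resolvents at every high frequency, which reduces the problem to the pencil $\mu C+A$. Second, we construct pencils for which all the zeros of the Kalman determinant lie at $\mu=\infty$ on a single branch of eigenvectors.

Section 2 gives the statements and some tools. Section 3 proves the decay estimates, and Section 4 contains applications and explicit examples. Section 5 constructs the extremal systems.

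## 2. Exact decay rates and preliminaries

Let $\mathcal H_j=(H_j)^N$ and $S=C\mathcal L+A$. We equip $\mathcal H=\mathcal H_1\times\mathcal H_0$ with the norm $(\langle SU,U\rangle+\|V\|^2)^{1/2}$ and set
$$\mathcal A(U,V)=(V,-SU-D\mathcal G^*\mathcal GV)$$
on $\mathfrak D(\mathcal A)=\{(U,V)\in\mathcal H_1\times\mathcal H_1:SU+D\mathcal G^*\mathcal GV\in\mathcal H_0\}$. We have
$$\operatorname{Re}\langle\mathcal A(U,V),(U,V)\rangle=-\|D^{1/2}\mathcal GV\|^2,\tag{2.1}$$
and $0\in\rho(\mathcal A)$ by the Lax–Milgram lemma. So $\mathcal A$ generates a contraction semigroup. Put $\mathcal N(t)=\|e^{t\mathcal A}\mathcal A^{-1}\|$. We say that (1.1) *decays exactly like* $t^{-\theta}$ if
$$0<\limsup_{t\to\infty}t^\theta\mathcal N(t)<\infty .$$

Let $M(\mu)=\mu C+A$. Kalman's condition at $\mu$ reads
$$\operatorname{rank}\big(D,M(\mu)D,\dots,M(\mu)^{N-1}D\big)=N.\tag{2.2}$$
By the Hautus test, it means that $\operatorname{Ker}D$ contains no eigenvector of $M(\mu)$. For $\mu=0$, or for $C=I$, it is the condition of [14]. If it holds for one $\mu$, it holds for all but finitely many.

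Suppose that (2.2) holds at $\mu>0$, and put
$$J_\mu=\begin{pmatrix}0&I\\-M(\mu)&-D\end{pmatrix},\qquad\Sigma_\mu=\begin{pmatrix}M(\mu)&0\\0&I\end{pmatrix}.$$
We give $\mathbb C^{2N}$ the energy norm defined by $\Sigma_\mu$. Then $J_\mu$ is dissipative and has no imaginary eigenvalue. Hence the Lyapunov equation $J_\mu^T\Xi+\Xi J_\mu=-\Sigma_\mu$ has a unique solution, and
$$\Theta(\mu):=\operatorname{tr}(\Sigma_\mu^{-1}\Xi)=\int_0^\infty\|e^{tJ_\mu}\|_{HS}^2\,dt.$$
This is the total energy criterion of vibration theory [17]. By Cramer's rule, $\Theta$ is a rational function. We define the integer $p=p(C,A,D)$ by
$$\Theta(\mu)\asymp\mu^p\quad\text{as }\mu\to+\infty .$$

For the upper bounds we use the following conditions on the damping.

- **(G1)** $g$ extends boundedly to $H_0$. There is a self-adjoint operator $a$ on $H_0$, with $0\leqslant a\leqslant g^*g$, such that $u''+Lu+au'=0$ is exponentially stable.
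- **(G2)** $aH_1\subset H_1$, and $La-aL:H_1\to H_{-1}$ is compact. Here $a$ acts on $H_{-1}$ by duality.
- **(G3)** $gu\ne0$ for every nonzero finite linear combination $u$ of the $\phi_k$.

**Theorem 2.1.** *Assume (G1)–(G3).*

1. *If (2.2) fails at some $\mu_k$, then (1.1) has a nonzero solution with constant energy.*
2. *If (2.2) holds at every $\mu_k$, then (1.1) is exponentially stable when $p=0$, and decays exactly like $t^{-1/(2p)}$ when $p\geqslant1$. Moreover,*
$$0\leqslant p\leqslant n(n+1),\qquad\text{and}\qquad p\leqslant n(n-1)+2\quad\text{if }CD=DC.\tag{2.3}$$

**Theorem 2.2.** *Let $1\leqslant n\leqslant N-1$, and let one of the following sets of data be given:*

1. *a matrix $C$ with distinct eigenvalues, and an even integer $p_0\in[0,n(n+1)]$;*
2. *a diagonal $C$ with distinct entries, a diagonal $D$ with exactly $n$ zeros on its diagonal, and an even integer $p_0\in[2,n(n-1)+2]$;*
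3. *any integer $p_0\in[0,n(n+1)]$.*

*Then the remaining matrices can be chosen so that $\dim\operatorname{Ker}D=n$, condition (2.2) holds for all $\mu\geqslant0$, and $p=p_0$. These properties persist when $A$ is multiplied by any positive constant.*

The next lower bound needs none of (G1)–(G3).

**Theorem 2.3.** *Let $C$ have distinct eigenvalues, and let (2.2) hold for some $\mu$. Then $p$ is even. If $p\geqslant2$ and $g$ satisfies (1.2), then*
$$\limsup_{t\to\infty}t^{1/(2p-2r)}\mathcal N(t)>0 .$$

**Remark 2.1.**

(i) In Theorem 2.2(1), $C$ may be arbitrarily close to $I$, the pair $(A,D)$ satisfies Kalman's condition, and $\|AD-DA\|$ may be arbitrarily small. So no extension of the theorem of [14] to different speeds can give a general rate better than $t^{-1/(2n(n+1)-2r)}$. This also covers its boundary damping ($r=1/2$) and Kelvin–Voigt damping ($r=1$).

(ii) The rate in Theorem 2.1 depends on neither $L$ nor $g$. Condition (G2) cannot be dropped; see Example 4.4.

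(iii) The slowest systems are not generic. For distinct speeds, Proposition 3.4 shows that $p=0$ whenever $\operatorname{Ker}D$ contains no eigenvector of $C$.

We shall use the following criterion.

**Lemma 2.1** ([5, 13]). *Let $\mathcal B$ generate a bounded semigroup on a Hilbert space, with $i\mathbb R\subset\rho(\mathcal B)$. The semigroup is exponentially stable if and only if $(i\beta-\mathcal B)^{-1}$ is bounded for $\beta\in\mathbb R$. For $\ell>0$, one has $\|e^{t\mathcal B}\mathcal B^{-1}\|=O(t^{-1/\ell})$ if and only if $\|(i\beta-\mathcal B)^{-1}\|=O(|\beta|^\ell)$ as $|\beta|\to\infty$.*

The next two lemmas are versions of known arguments; compare [6, Section 5].

**Lemma 2.2.** *Let $\ell>0$. Suppose that $W_k\in\mathfrak D(\mathcal A)$ are unit vectors, $|\beta_k|\to\infty$, and $\|(i\beta_k-\mathcal A)W_k\|\leqslant c|\beta_k|^{-\ell}$. Then $\limsup t^{1/\ell}\mathcal N(t)>0$.*

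*Proof.* Duhamel's formula gives $\|e^{t\mathcal A}W_k\|\geqslant1-ct|\beta_k|^{-\ell}$. Also $\|\mathcal AW_k\|\leqslant2|\beta_k|$ for large $k$. At $t=|\beta_k|^\ell/(2c)$ we obtain $\mathcal N(t)\geqslant1/(4|\beta_k|)$. ∎

**Lemma 2.3.** *Let $S\Psi=\beta^2\Psi$, $\|\Psi\|_{\mathcal H_0}=1$ and $\|D^{1/2}\mathcal G\Psi\|\leqslant\gamma$, with $\gamma>0$. Then there is a unit vector $W\in\mathfrak D(\mathcal A)$ such that $\|(i\beta-\mathcal A)W\|\leqslant\gamma^2$.*

*Proof.* If $i\beta$ belongs to the spectrum, it lies on its boundary and is an approximate eigenvalue. Otherwise let $W=(U,V)=(i\beta-\mathcal A)^{-1}(0,\Psi)$. Then
$$(S-\beta^2)U+D\mathcal G^*\mathcal GV=\Psi .$$
Pairing with $\Psi$ gives $1\leqslant\gamma\|D^{1/2}\mathcal GV\|$. By (2.1), $\|D^{1/2}\mathcal GV\|^2\leqslant\|W\|$. Thus $\|W\|\geqslant\gamma^{-2}$, and we normalize $W$. ∎

## 3. Proof of the decay estimates

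Implied constants depend only on the data of the system. In Propositions 3.1–3.3, $g$ is bounded on $H_0$, and we write
$$\mathcal A_0(U,V)=(V,-SU),\qquad\widehat B(U,V)=D^{1/2}V,\qquad B=\mathcal G\widehat B.$$
Then $\mathcal A_0$ is skew-adjoint and $\mathcal A=\mathcal A_0-B^*B$. The operator $\widehat{\mathcal A}=\mathcal A_0-\widehat B^*\widehat B$ corresponds to the global damping $g=I$. All three operators have compact resolvent.

**Proposition 3.1.** *If (G3) holds and (2.2) holds at every $\mu_k$, then $i\mathbb R\subset\rho(\mathcal A)\cap\rho(\widehat{\mathcal A})$.*

*Proof.* Let $\mathcal A(U,V)=i\beta(U,V)$ with $\beta\ne0$. By (2.1), $\mathcal GDU=0$ and $SU=\beta^2U$. Thus $U=\sum x_k\phi_k$ is a finite sum with $M(\mu_k)x_k=\beta^2x_k$. Condition (G3) gives $DU=0$, so every $Dx_k$ vanishes. By (2.2), $U=0$. The same argument applies to $g=I$. ∎

**Proposition 3.2.** *Under (G1) and (G2), for large $|\beta|$,*
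$$\|\widehat BW\|\lesssim\|(i\beta-\mathcal A_0)W\|+\|BW\|,\qquad W\in\mathfrak D(\mathcal A_0).\tag{3.1}$$

*Proof.* (i) For $s>0$, let $\Pi_s$ be the spectral projection of $L$ onto $\{\mu:|\mu-s^2|\leqslant hs\}$. By (G1) and Lemma 2.1,
$$s\|u\|\lesssim\|(L-s^2+isa)u\|.$$
Fix $h>0$ small enough to absorb the term $(L-s^2)u$. Then
$$\|u\|^2\lesssim\|au\|^2\lesssim\langle au,u\rangle,\qquad u\in\operatorname{Ran}\Pi_s.\tag{3.2}$$

(ii) Let $s\ne s'$ be two of the numbers $|\beta|/\sqrt{c_j}$. For $u\in\operatorname{Ran}\Pi_s$ and $v\in\operatorname{Ran}\Pi_{s'}$,
$$\langle(La-aL)u,v\rangle=\langle au,Lv\rangle-\langle Lu,av\rangle=(s'^2-s^2)\langle au,v\rangle+O(|\beta|)\|u\|\|v\|.$$
The $\Pi_s$ are orthogonal projections in $H_1$ and tend strongly to zero as $s\to\infty$. By (G2), $\|(La-aL)\Pi_s\|_{H_1\to H_{-1}}\to0$. The left side is therefore $o(\beta^2)\|u\|\|v\|$, and so
$$\langle au,v\rangle=o(1)\|u\|\|v\|.$$

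Let $\Pi$ be the sum of the $\Pi_s$ over the distinct values $s=|\beta|/\sqrt{c_j}$. For large $|\beta|$ their ranges are orthogonal, and (3.2) gives
$$\|u\|^2\lesssim\langle au,u\rangle\leqslant\|gu\|^2,\qquad u\in\operatorname{Ran}\Pi.\tag{3.3}$$

(iii) Let $\Pi$ act componentwise on $\mathcal H$, where it commutes with $\mathcal A_0$. If $\Pi\phi_k=0$, then $|c_j\mu_k-\beta^2|\gtrsim|\beta|$ for every $j$. Each eigenvalue $\lambda$ of $M(\mu_k)$ is within $\|A\|$ of some $c_j\mu_k$. Hence $|\lambda-\beta^2|\gtrsim|\beta|$, and so $|\sqrt\lambda-|\beta||\gtrsim1$. The spectral theorem yields
$$\|(I-\Pi)W\|\lesssim\|(i\beta-\mathcal A_0)W\|.$$
Applying (3.3) to the components of $\widehat B\Pi W$, we also get
$$\|\widehat B\Pi W\|\lesssim\|B\Pi W\|\lesssim\|BW\|+\|(I-\Pi)W\|.$$
These two estimates give (3.1). ∎

**Proposition 3.3.** *Assume (G1)–(G3), and (2.2) at every $\mu_k$. Let $R=(i\beta-\mathcal A)^{-1}$ and $\widehat R=(i\beta-\widehat{\mathcal A})^{-1}$. Then, for large $|\beta|$,*
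$$1+\|R\|\asymp1+\|\widehat R\|.$$

*Proof.* As in [6, Section 2], the dissipation identities for $\mathcal A$ and $\widehat{\mathcal A}^*$ give
$$\|BR\|^2\leqslant\|R\|,\qquad\|\widehat R\widehat B^*\|^2\leqslant\|\widehat R\|.$$
Since $B=\mathcal G\widehat B$, also $\|\widehat RB^*\|^2\lesssim\|\widehat R\|$. From (3.1) and $(i\beta-\mathcal A_0)R=I-B^*BR$ we obtain $\|\widehat BR\|^2\lesssim1+\|R\|$. The identity
$$R-\widehat R=\widehat R(\widehat B^*\widehat B-B^*B)R$$
now gives
$$\big|\|R\|-\|\widehat R\|\big|\lesssim(1+\|R\|)^{1/2}(1+\|\widehat R\|)^{1/2}.$$
This bounds the ratio of $1+\|R\|$ and $1+\|\widehat R\|$ from both sides. ∎

We turn to the matrices $J_\mu$. Each is a perturbation, of norm $\|D\|$, of a skew-adjoint matrix whose eigenvalues have modulus $\asymp\sqrt\mu$. Therefore, for $\mu\geqslant\mu_1$,
$$\|(i\beta-J_\mu)^{-1}\|>1\quad\Longrightarrow\quad1+|\beta|\asymp\sqrt\mu.\tag{3.4}$$

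**Lemma 3.1.** *Let (2.2) hold for some $\mu$, and put $\Phi(\mu)=\max_{\beta\in\mathbb R}\|(i\beta-J_\mu)^{-1}\|$. Then $p\geqslant0$, and $\Phi(\mu)\asymp\mu^p$ as $\mu\to+\infty$.*

*Proof.* The bound $\|e^{tJ_\mu}\|\geqslant e^{-\|D\|t}$ gives $p\geqslant0$. Since $\|e^{tJ_\mu}\|$ is nonincreasing, $t\|e^{tJ_\mu}\|^2\leqslant\Theta$. Thus $\|e^{4\Theta J_\mu}\|\leqslant1/2$, and
$$\Phi\leqslant\int_0^\infty\|e^{tJ_\mu}\|\,dt\leqslant8\Theta.$$
Conversely, the resolvent identity gives $\|(i\beta-J_\mu)^{-1}X\|\leqslant2\|(\Phi^{-1}+i\beta-J_\mu)^{-1}X\|$. By Plancherel's theorem,
$$\int_0^\infty\|e^{tJ_\mu}X\|^2dt\leqslant4\int_0^\infty e^{-2t/\Phi}\|X\|^2dt=2\Phi\|X\|^2.$$
Hence $\Theta\leqslant4N\Phi$. ∎

Put $\varepsilon=1/\mu$ and $T_\varepsilon=C+\varepsilon A$. If the $c_j$ are distinct, then near $\varepsilon=0$ the matrix $T_\varepsilon$ has analytic eigenvalues $\kappa_j(\varepsilon)$, with $\kappa_j(0)=c_j$, and real analytic orthonormal eigenvectors $e_j(\varepsilon)$. In this case we define
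$$q_j=\text{the order of vanishing of }De_j(\varepsilon)\text{ at }\varepsilon=0,\qquad q=\max_jq_j .$$
These numbers make sense for every symmetric $A$. They are unchanged if $A$ is multiplied by a positive constant or shifted by a multiple of $I$.

**Proposition 3.4.** *Let (2.2) hold for some $\mu$. Then (2.3) holds. If the $c_j$ are distinct, then $p=2q$.*

*Proof.* (i) We first show that $p\leqslant2k$, for an integer $k\geqslant0$, whenever
$$|x|\lesssim\varepsilon^{-k}\big(|(T_\varepsilon-\lambda)x|+|Dx|\big)\tag{3.5}$$
holds uniformly in $x\in\mathbb C^N$, $\lambda\in\mathbb R$ and small $\varepsilon>0$.

Let $\mu$ be large and suppose that $\eta:=\Phi(\mu)^{1/2}>1$. Choose $\beta$ and a unit vector $(f_1,f_0)$ such that $(x,v)=(i\beta-J_\mu)^{-1}(f_1,f_0)$ has norm $\eta^2$. Then $|\beta|\asymp\sqrt\mu$ and $|f_1|\lesssim\mu^{-1/2}$. The dissipation identity gives $|Dv|\lesssim\eta$. Moreover,
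$$v=i\beta x-f_1,\qquad(M(\mu)-\beta^2)x=f_0+i\beta f_1-Dv.$$
With $\lambda=\varepsilon\beta^2$, it follows that
$$|(T_\varepsilon-\lambda)x|\lesssim\varepsilon\eta,\qquad|Dx|\lesssim\varepsilon^{1/2}\eta,\qquad\eta^2\lesssim1+\varepsilon^{-1/2}|x|.\tag{3.6}$$
Now (3.5) gives $\eta\lesssim\varepsilon^{-k}$, so $p\leqslant2k$ by Lemma 3.1.

Estimate (3.5) is trivial for large $|\lambda|$, so below $\lambda$ is bounded. We write $\tau=|(T_\varepsilon-\lambda)x|+|Dx|$.

(ii) Choose $\varepsilon_1>0$ such that $(T_{\varepsilon_1},D)$ satisfies Kalman's condition. The ranges of $(D,T_{\varepsilon_1}D,\dots,T_{\varepsilon_1}^jD)$ start at dimension $N-n$ and increase strictly until they fill $\mathbb R^N$. So there is a basis $(T_{\varepsilon_1}^{j_l}d_l)_{l\leqslant N}$, where the $d_l$ are columns of $D$ and
$$\sum_lj_l\leqslant1+2+\dots+n .$$
The determinant of the vectors $T_\varepsilon^{j_l}d_l$ is a nonzero polynomial in $\varepsilon$ of degree at most $n(n+1)/2$. Its modulus is therefore $\gtrsim\varepsilon^{n(n+1)/2}$ for small $\varepsilon$. Also
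$$|\langle x,T_\varepsilon^{j_l}d_l\rangle|=|\langle T_\varepsilon^{j_l}x,d_l\rangle|\lesssim\tau .$$
Cramer's rule gives (3.5) with $k=n(n+1)/2$. This argument also covers a trivial kernel.

(iii) Suppose that $CD=DC$. The orthogonal projection $\Pi_0$ onto $\operatorname{Ker}D$ commutes with $C$. On $\operatorname{Ker}D$ define
$$T'_\varepsilon=\Pi_0T_\varepsilon\Pi_0,\qquad D'=\Pi_0A(I-\Pi_0)A\Pi_0.$$
An eigenvector of $T'_{\varepsilon_1}$ in $\operatorname{Ker}D'$ would be an eigenvector of $T_{\varepsilon_1}$ in $\operatorname{Ker}D$. Hence $(T'_{\varepsilon_1},D')$ satisfies Kalman's condition, and $\dim\operatorname{Ker}D'\leqslant n-1$.

For $x'=\Pi_0x$ we have $|x-x'|\lesssim\tau$. Projecting $(T_\varepsilon-\lambda)x'$ onto $\operatorname{Ker}D$ and its orthogonal complement gives
$$|(T'_\varepsilon-\lambda)x'|\lesssim\tau,\qquad\varepsilon|D'x'|\lesssim\tau.$$
Step (ii), applied to $(T'_\varepsilon,D')$, yields (3.5) with $k=n(n-1)/2+1$.

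(iv) Suppose that the $c_j$ are distinct, and let $\kappa_j$ be the eigenvalue closest to $\lambda$. Then $x=\xi e_j+O(\tau)$ and $|\xi||De_j|\lesssim\tau$. Thus (3.5) holds with $k=q$, and $p\leqslant2q$.

Conversely, the proof of Lemma 2.3 applies to $J_\mu$ with $\Psi=e_j$. It gives $\Phi(\mu)\geqslant|D^{1/2}e_j|^{-2}\asymp\mu^{2q_j}$. Hence $p\geqslant2q$. ∎

*Proof of Theorem 2.1.* If (2.2) fails at $\mu_k$, take $x\ne0$ with $M(\mu_k)x=\beta^2x$ and $Dx=0$. Then $e^{i\beta t}x\phi_k$ is a solution with constant energy.

Otherwise Propositions 3.1 and 3.3 apply. The operator $\widehat{\mathcal A}$ is the orthogonal sum of the $J_{\mu_k}$. By (3.4) and Lemma 3.1, $\|\widehat R\|\lesssim(1+|\beta|)^{2p}$. If $p\geqslant1$, the reverse inequality holds, for large $k$, at the frequencies $|\beta_k|\asymp\sqrt{\mu_k}$ where $\Phi(\mu_k)$ is attained. Proposition 3.3 transfers both bounds to $R$. We conclude by Lemmas 2.1 and 2.2 and Proposition 3.4. ∎

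*Proof of Theorem 2.3.* We have $p=2q$. Choose $j$ with $q_j=q$, and put $\Psi_k=e_j(1/\mu_k)\phi_k$ for large $k$. Then $S\Psi_k=\beta_k^2\Psi_k$ with $\beta_k\asymp\sqrt{\mu_k}$. By (1.2),
$$\|D^{1/2}\mathcal G\Psi_k\|\lesssim\mu_k^{-q+r/2}\asymp\beta_k^{r-p}.$$
Apply Lemma 2.3, and then Lemma 2.2 with $\ell=2p-2r$. ∎

## 4. Examples of application

Let $\Omega$ be a bounded connected open set with smooth boundary $\Gamma$. Let $\omega\subset\Omega$ be open and contain the intersection of $\Omega$ with a neighborhood of $\Gamma$.

**Example 4.1. Waves and plates with local viscous damping.** Consider
$$U''-C\Delta U+AU+D\chi_\omega U'=0,\qquad U|_\Gamma=0,\tag{4.1}$$
$$U''+C\Delta^2U+AU+D\chi_\omega U'=0,\qquad U|_\Gamma=\partial_\nu U|_\Gamma=0.\tag{4.2}$$
Here $H_0=Z=L^2(\Omega)$ and $g=\chi_\omega$. The space $H_1$ is $H_0^1(\Omega)$ or $H_0^2(\Omega)$, respectively.

**Theorem 4.1.** *The conclusions of Theorem 2.1 hold for (4.1) and (4.2).*

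*Proof.* Take $a\in C^\infty(\overline\Omega)$ with $0\leqslant a\leqslant\chi_\omega$ and $a=1$ near $\Gamma$. Damping near the whole boundary stabilizes both scalar equations exponentially; see [3, 9] and [14, Section 4]. This property persists when a bounded damping is increased [8]. So (G1) holds.

In the form $\langle au,v\rangle_{H_1}-\langle u,av\rangle_{H_1}$, the terms of top order in both $u$ and $v$ cancel. Rellich's theorem gives (G2). Finite sums of eigenfunctions are analytic in $\Omega$, which gives (G3). ∎

To compute $p$, we introduce the *Kalman determinant*
$$K_{A,b}(\mu)=\det\big(b,M(\mu)b,\dots,M(\mu)^{N-1}b\big),\qquad b\in\mathbb R^N.$$
It is a polynomial of degree at most $m=N(N-1)/2$. It is unchanged when a multiple of $I$ or of $bb^T$ is added to $M(\mu)$. If a symmetric matrix $T$ has eigenvalues $\kappa_j$ and orthonormal eigenvectors $e_j$, Vandermonde's formula gives
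$$\det(b,Tb,\dots,T^{N-1}b)=\pm\prod_j(b\cdot e_j)\prod_{i<j}(\kappa_j-\kappa_i).\tag{4.3}$$

**Lemma 4.1.** *Let $N\geqslant1$, and let $C$ be diagonal with distinct entries. Suppose that $K=K_{A,b}\not\equiv0$ and $b_j\ne0$ for $j<N$.*

1. *The triple $(C,A,bb^T)$ has $q=m-\deg K$.*
2. *Let $c_0>0$ differ from all the $c_j$, and let $d>0$ and $a_0\in\mathbb R$. The triple*
$$\begin{pmatrix}C&0\\0&c_0\end{pmatrix},\qquad\begin{pmatrix}A&b\\b^T&a_0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&d\end{pmatrix}$$
*has $q=m-\deg K+1$.*

*In both cases, (2.2) holds at $\mu$ if and only if $K(\mu)\ne0$.*

*Proof.* For $T=T_\varepsilon$, the left side of (4.3) is $\varepsilon^mK(1/\varepsilon)$. Hence
$$q_1+\dots+q_N=m-\deg K.\tag{4.4}$$
Since $q_j=0$ when $b_j\ne0$, the first assertion follows.

For the second triple, column operations show that the Kalman determinant of the last coordinate vector is $\pm K$. We have $q_{N+1}=0$. For $j<N$, the last component of $e_j(\varepsilon)$ is $\pm\varepsilon b_j/(c_j-c_0)+O(\varepsilon^2)$, so $q_j=1$. Formula (4.4) in order $N+1$ gives $q_N=m+N-\deg K-(N-1)$. ∎

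**Example 4.2. A chain.** Let $C$ be diagonal with distinct entries, let $A$ be tridiagonal with all $a_{j,j+1}\ne0$, and let $D=\operatorname{diag}(1,0,\dots,0)$. Then $K$ is a nonzero constant. The first $j-1$ rows of the eigenvalue equation give $q_j\geqslant j-1$, and (4.4) forces equality. So (4.1) and (4.2) decay exactly like $t^{-1/(4N-4)}$. For $N=2$, this is the rate of [12], now with local damping.

**Example 4.3. Systems slower than chains.** Take
$$C=\operatorname{diag}(1,2,3),\qquad A=\begin{pmatrix}3&0&2\\0&3&-1\\2&-1&3\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\\0\end{pmatrix}.$$
Subtracting $(3\mu+3)I$ from $M(\mu)$, we find
$$K_{A,b}(\mu)=\det\begin{pmatrix}1&-2\mu&4\mu^2+2\\1&-\mu&\mu^2-1\\0&1&-3\mu\end{pmatrix}=3.$$
With $D=bb^T$ we get $q=3$, and the exact rate is $t^{-1/12}$. By Lemma 4.1(2), the Dirichlet problem
$$\begin{cases}u_1''-\Delta u_1+3u_1+2u_3+u_4=0,\\ u_2''-2\Delta u_2+3u_2-u_3+u_4=0,\\ u_3''-3\Delta u_3+3u_3+2u_1-u_2=0,\\ u_4''-4\Delta u_4+3u_4+u_1+u_2+\chi_\omega u_4'=0\end{cases}$$
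decays exactly like $t^{-1/16}$. Chains of three and four equations give $t^{-1/8}$ and $t^{-1/12}$.

**Example 4.4. Failure without (G2).** Let $C=\operatorname{diag}(c_1,c_2)$ with $c_1<c_2$, let $D=\operatorname{diag}(1,0)$, and let $a_{12}\ne0$. Then (2.2) holds for all $\mu$. Denote the eigenvalues of $M(\mu)$ by $\lambda_1(\mu)<\lambda_2(\mu)$. Define the spectrum of $L$ by
$$\lambda_2(\mu_{2k-1})=\lambda_1(\mu_{2k})=\beta_k^2,$$
where the $\beta_k$ are so large and so sparse that $\sqrt{\mu_{j+1}}-\sqrt{\mu_j}\geqslant1$ for all $j$.

Let $g$ fix $\phi_{2k-1}+\phi_{2k}$ and multiply $\phi_{2k-1}-\phi_{2k}$ by $e^{-\beta_k}$. It is bounded and injective on $H_0$, so (G3) holds. A uniform gap and the bound $\inf_j\|g\phi_j\|>0$ imply exponential stability of the scalar equation, by [6, Theorem 3.5] and Lemma 2.1. So (G1) holds with $a=g^*g$.

Take eigenvectors $x$ of $M(\mu_{2k-1})$ and $x'$ of $M(\mu_{2k})$ for the eigenvalue $\beta_k^2$, both with first component $1$. Then $\Psi=x\phi_{2k-1}-x'\phi_{2k}$ satisfies $S\Psi=\beta_k^2\Psi$ and $\|D^{1/2}\mathcal G\Psi\|\leqslant e^{-\beta_k}\|\Psi\|$. Lemmas 2.2 and 2.3 exclude every polynomial rate.

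## 5. Optimality by inverse spectral analysis

### 5.1. Prescribing the Kalman determinant

By (4.4), the slowest systems need a constant Kalman determinant, with all the vanishing carried by one eigenvector. We prove a stronger statement.

**Theorem 5.1.** *Let $N\geqslant2$ and $C=\operatorname{diag}(c_1,\dots,c_N)$, with $c_1<\dots<c_N$. Let $P\ne0$ be a real polynomial of degree at most $N(N-1)/2$. Then there are a real symmetric matrix $A$ and a vector $b\in\mathbb R^N$, with $b_j\ne0$ for $j<N$, such that $K_{A,b}$ is a nonzero constant multiple of $P$.*

We add one equation at a time. This adds a line to the curve $\det(\lambda-M(\mu))=0$ and perturbs the union, as in Harnack's classical construction of real curves. We draw the line through the point where all the previous zeros have been gathered.

Let $m=N(N-1)/2\geqslant1$. For $z\in\mathbb R^m$, put $P_z(\mu)=\mu^m+\sum_{k<m}z_k\mu^k$. A *full family* for $C$ is a real analytic map $z\mapsto(A(z),b(z))$, defined near $0$ with $A(z)$ symmetric, such that:

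- **(a)** $K_{A(z),b(z)}=\gamma(z)P_z$, with $\gamma(z)\ne0$;
- **(b)** $A(0)$ has simple eigenvalues, and exactly one of its eigenlines is orthogonal to $b(0)$.

Since $\gamma=\det(b,Cb,\dots,C^{N-1}b)$, no component of $b(0)$ vanishes. The eigenvalue singled out in (b) continues analytically in $z$. Subtracting it from $A(z)$, we always assume that it equals $0$ for every $z$.

Let $\mathcal P$ be the space of real polynomials of degree at most $m+N=N(N+1)/2$.

**Proposition 5.1.** *Let a full family for $C$ be given, and let $\widetilde C=\operatorname{diag}(C,c_{N+1})$ with $c_{N+1}>c_N$. Let $P_*\in\mathcal P$ satisfy $P_*(0)\ne0$. Then there is a real analytic map $(\delta,P)\mapsto(\widetilde A,\widetilde b)$, defined near $(0,P_*)$ in $\mathbb R\times\mathcal P$ with $\widetilde A$ symmetric, such that:*

1. *for $\delta=0$, $\widetilde A=\operatorname{diag}(A(0),0)$ and $\widetilde b=(b(0),0)$;*
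2. *for $\delta\ne0$, the Kalman determinant $\widetilde K$ of $(\mu\widetilde C+\widetilde A,\widetilde b)$ is a nonzero constant multiple of $P$.*

*Proof.* All analytic functions below are real for real arguments, and we extend them holomorphically. A *unit* is an analytic function that does not vanish at the origin.

(i) *The parameters.* Put $E=c_{N+1}I-C>0$ and $Q(\mu)=A(z)-\mu E$. This matrix differs from $\mu C+A(z)$ by a multiple of $I$. Choose a real basis with
$$A(0)v_j=\nu_jEv_j,\qquad v_i^TEv_j=\delta_{ij},\qquad\nu_1=0.$$
By (b), $b(0)\cdot v_1=0$ and $\nu_j\ne0$ for $j\geqslant2$.

For $j\geqslant2$, condition (a) gives $K_{A(0),b(0)}(\nu_j)\ne0$. So no nonzero vector of $\operatorname{Ker}(A(0)-\nu_jE)$ is orthogonal to $b(0)$. Consequently the $\nu_j$ are distinct, and $h_j:=b(0)\cdot v_j\ne0$ for $j\geqslant2$.

For $\zeta=(z,y)\in\mathbb R^m\times\mathbb R^N$, set
$$w=E\Big(v_1+\sum_{j\geqslant2}y_jv_j\Big),\qquad\widetilde A=\begin{pmatrix}A(z)&\delta w\\\delta w^T&0\end{pmatrix},\qquad\widetilde b=\begin{pmatrix}b(z)\\\delta y_1\end{pmatrix}.$$
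We shall determine $\zeta$ as a function of $(\delta,P)$. The polynomial $\widetilde K\in\mathcal P$ is the determinant of
$$\mathbf K=(\widetilde b,\widetilde Q\widetilde b,\dots,\widetilde Q^N\widetilde b),\qquad\widetilde Q=\begin{pmatrix}Q(\mu)&\delta w\\\delta w^T&0\end{pmatrix}.$$

(ii) *A factorization.* Define
$$G=w^T(\lambda-Q(\mu))^{-1}w,\qquad s=y_1+b(z)^T(\lambda-Q(\mu))^{-1}w.$$
Let $\Delta(\mu,\lambda,\zeta,\delta)$ be the determinant of $\mathbf K$ with its last row replaced by $(1,\lambda,\dots,\lambda^N)$.

If $\lambda=\delta^2G$, then $x=(\delta(\lambda-Q)^{-1}w,1)$ satisfies $x^T\widetilde Q=\lambda x^T$ and $x^T\widetilde b=\delta s$. Thus $x^T\mathbf K=\delta s\,(1,\lambda,\dots,\lambda^N)$. The last component of $x$ is $1$, so replacing the last row of $\mathbf K$ by $x^T\mathbf K$ preserves the determinant. Therefore
$$\widetilde K(\mu)=\delta s\Delta\qquad\text{whenever }\lambda=\delta^2G.\tag{5.1}$$
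For $\delta=0$, the Cayley–Hamilton theorem applied to the last column gives
$$\Delta=\gamma(z)P_z(\mu)\det(\lambda-Q(\mu)).\tag{5.2}$$
For $z=0$ and $\lambda=0$, we have
$$G=\frac1\mu+\sum_{j\geqslant2}\frac{y_j^2}{\mu-\nu_j},\qquad s=y_1+\sum_{j\geqslant2}\frac{h_jy_j}{\mu-\nu_j}.\tag{5.3}$$

(iii) *Local coordinates.* Let $\kappa(\mu,z)$ be the simple eigenvalue of $Q(\mu)$ with $\kappa(0,z)=0$. Let $e(\mu,z)$ be an analytic eigenvector with $e^Te=1$.

Near the origin, $(\lambda-\kappa)(\lambda-Q)^{-1}$ is analytic, and it equals $ee^T$ when $\lambda=\kappa$. Moreover $w\cdot e$ is a unit, since $e(0,0)$ is parallel to $v_1$. Hence
$$Y=1/G\qquad\text{and}\qquad F=s/G$$
are analytic near $(\mu,\lambda,\zeta)=0$. The function $Y$ is $\lambda-\kappa$ times a unit, and $F=(b\cdot e)/(w\cdot e)$ on $\{Y=0\}$.

By (5.3), $Y=\mu$ when $\lambda=0$ and $\zeta=0$. We can therefore use $(\lambda,Y)$ as coordinates and write
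$$\mu=\mu(\lambda,Y,\zeta),\qquad F=\sum_{i,j\geqslant0}F_{ij}(\zeta)\lambda^iY^j.$$

(iv) *Nondegeneracy.* We claim that $F_{m0}(0)\ne0$, and that the map
$$\mathbf F(\zeta)=(F_{00},\dots,F_{m-1,0};\,F_{01},\dots,F_{0N})\in\mathbb R^{m+N}$$
vanishes at $\zeta=0$ and has an invertible differential there.

On $\{Y=0\}$ we have $\lambda=\kappa(\mu,z)$. Since $\kappa(0,z)=0$ and $\partial_\mu\kappa(0,0)=-e^TEe\ne0$, this means that $\mu=\lambda u$ for a unit $u(\lambda,z)$. By (4.3), (a) and (b), the function $b\cdot e$ is $P_z(\mu)$ times a unit. So, with another unit $u_1(\lambda,\zeta)$,
$$F(\lambda,0,\zeta)=u_1\Big(\lambda^mu^m+\sum_{k<m}z_k\lambda^ku^k\Big).$$
This shows that $F_{m0}(0)\ne0$. It also shows that $F_{00},\dots,F_{m-1,0}$ vanish for $z=0$ and every $y$. Their Jacobian matrix in $z$ at the origin is triangular with nonzero diagonal.

For $z=0$ and $\lambda=0$, formula (5.3) gives
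$$F=Y\Big(y_1+\sum_{j\geqslant2}\frac{h_jy_j}{Y-\nu_j}\Big)+O(|y|^2).$$
If $y\ne0$, the bracket is a nonzero rational function whose numerator has degree at most $N-1$. It cannot vanish to order $N$ at $Y=0$. Hence $F_{01},\dots,F_{0N}$ vanish at the origin and have an invertible Jacobian matrix in $y$. The differential of $\mathbf F$ is block triangular, and the claim follows.

(v) *Recovering $\widetilde K$ from Laurent coefficients.* Fix a small $\rho>0$ with $\rho<\min_{j\geqslant2}|\nu_j|$. For small $(\zeta,\delta)$ and $|Y|=\rho$, substitute
$$\lambda=\delta^2/Y,\qquad\mu=\mu(\delta^2/Y,Y,\zeta).$$
Since $Y\ne0$, the matrix $\lambda-Q$ is invertible and $\lambda=\delta^2G$. At $(\zeta,\delta)=0$ we have $\mu=Y$, and (5.2) gives
$$\Delta=\gamma(0)\det E\;Y^{m+1}\prod_{j\geqslant2}(Y-\nu_j).\tag{5.4}$$
So $\Delta\ne0$ on the circle for small $(\zeta,\delta)$, and (5.1) becomes
$$Y\widetilde K(\mu)/\Delta=\delta F.\tag{5.5}$$

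For $P\in\mathcal P$ and $-m\leqslant j\leqslant N$, define
$$\Lambda_jP=\frac1{2\pi i}\oint_{|Y|=\rho}\frac{YP(\mu)}{\Delta}\,\frac{dY}{Y^{j+1}}.$$
These are $m+N+1$ real linear forms on $\mathcal P$, analytic in $(\zeta,\delta)$.

At $(\zeta,\delta)=0$, formula (5.4) shows that $YP/\Delta$ is $Y^{-m}P(Y)$ times a function that is holomorphic and nonzero on $|Y|\leqslant\rho$. If all the $\Lambda_jP$ vanish there, then $P=O(Y^{m+N+1})$, and so $P=0$. Thus the $\Lambda_j$ form a basis of the dual of $\mathcal P$ for all small $(\zeta,\delta)$. Also $\Lambda_{-m}P_*\ne0$ for small $(\zeta,\delta)$, because $P_*(0)\ne0$.

Write $j^-=\max(-j,0)$. The coefficient of $Y^j$ in $F(\delta^2/Y,Y,\zeta)$ is $\delta^{2j^-}f_j(\zeta,\delta)$, where the functions
$$f_{-k}=\sum_{i\geqslant0}F_{k+i,i}\,\delta^{2i},\qquad f_k=\sum_{i\geqslant0}F_{i,k+i}\,\delta^{2i}\qquad(k\geqslant0)$$
are analytic. By (5.5),
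$$\Lambda_j\widetilde K=\delta^{1+2j^-}f_j,\qquad-m\leqslant j\leqslant N.\tag{5.6}$$

(vi) *Choice of $\zeta$.* Consider the $m+N$ equations
$$f_j=\delta^{2(m-j^-)}f_{-m}\,\frac{\Lambda_jP}{\Lambda_{-m}P},\qquad-m<j\leqslant N.\tag{5.7}$$
They are analytic near $(\zeta,\delta,P)=(0,0,P_*)$. Since $m-j^-\geqslant1$, they reduce to $\mathbf F(\zeta)=0$ when $\delta=0$. By step (iv) and the implicit function theorem, they have a real analytic solution $\zeta(\delta,P)$ with $\zeta(0,P)=0$.

For this solution, (5.6) and (5.7) show that every $\Lambda_j$ takes the same value on both sides of
$$\widetilde K=\delta^{2m+1}\frac{f_{-m}}{\Lambda_{-m}P}\,P.$$
The identity therefore holds. Finally $f_{-m}(0,0)=F_{m0}(0)\ne0$, so the constant factor is nonzero for small $\delta\ne0$. ∎

*Proof of Theorem 5.1.* We first show by induction that full families exist in every order. For $N=2$, take $b=(1,1)^T$ and $A(z)=bb^T+zC$. Then $K=(c_2-c_1)(\mu+z)$, and (b) holds.

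Given a full family in order $N$, choose a real $\mu_*\notin\{\nu_1,\dots,\nu_N\}$. Apply Proposition 5.1 with $P_*=(\mu-\mu_*)^{m+N}$ and
$$P=P_*+\sum_{k<m+N}\widetilde z_k(\mu-\mu_*)^k.$$
For fixed small $\delta\ne0$, the family $\widetilde z\mapsto(\widetilde A+\mu_*\widetilde C,\widetilde b)$ satisfies (a).

To check (b), take $\widetilde z=0$. Up to a multiple of $I$, the matrix of this family tends to $\operatorname{diag}(A(0)-\mu_*E,0)$ as $\delta\to0$. The first block is invertible. Since $K_{A(0),b(0)}(\mu_*)\ne0$, that block has simple eigenvalues and no eigenvector orthogonal to $b(0)$. For small $\delta$, the new matrix thus has simple eigenvalues, and at least $N$ of its eigenlines are not orthogonal to $\widetilde b$. The remaining one is orthogonal to $\widetilde b$ by (4.3), because $\widetilde K(\mu_*)=0$. This completes the induction.

Now let $P$ be as in the theorem. Adding a multiple of $C$ to $A$ translates the variable $\mu$, so we may assume that $P(0)\ne0$. For $N\geqslant3$, apply Proposition 5.1 to a full family in order $N-1$, with $P_*=P$. For small $\delta$, the first $N-1$ components of $\widetilde b$ are nonzero.

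For $N=2$, the family above gives every polynomial of degree one, up to a factor. Constants are obtained with $b=(1,0)^T$ and $a_{12}=1$. ∎

### 5.2. Optimality

*Proof of Theorem 2.2.* It suffices to treat $N=n+1$. Indeed, we can append uncoupled equations, each with its own damping. This affects neither (2.2) nor $n$. Their contribution to $\Theta$ is bounded as $\mu\to\infty$, so $p$ is also unchanged.

In each construction we add a multiple of $I$ to make the coupling matrix nonnegative. This changes neither (2.2) nor $q$. Multiplying $A$ by a positive constant preserves $q$ and the validity of (2.2) on $[0,\infty)$.

(1) After an orthogonal change of unknowns, $C$ is diagonal with increasing entries. Apply Theorem 5.1 with
$$P=(1+\mu)^{(n(n+1)-p_0)/2},$$
and take $D=bb^T$. Lemma 4.1(1) and Proposition 3.4 give (2.2) for all $\mu\geqslant0$, and $p=p_0$.

(2) Order the $n$ undamped equations by increasing speed. Apply Theorem 5.1 to them with
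$$P=(1+\mu)^{(n(n-1)+2-p_0)/2}.$$
If $n=1$, simply take $b=1$. Attach the damped equation as in Lemma 4.1(2). Again (2.2) holds for all $\mu\geqslant0$, and $p=p_0$.

(3) By (1), only the odd values $p_0=2q-1$, with $1\leqslant q\leqslant n(n+1)/2$, remain. Take the triple $(C,A,bb^T)$ constructed in (1) with $p=2q$. Let $\kappa_j,e_j$ be the eigenvalues and eigenvectors of $C+\varepsilon A$, and put $\gamma_j=b\cdot e_j$. Then $\gamma_j=b_j+O(\varepsilon)$ with $b_j\ne0$ for $j<N$, while $|\gamma_N|\asymp\varepsilon^q$. Define
$$C^\sharp=C+\sigma bb^T,\qquad\frac1\sigma=\sum_{j<N}\frac{b_j^2}{c_N-c_j}>0.$$
Replacing $C$ by $C^\sharp$ does not change the Kalman determinant. We show that $p(C^\sharp,A,bb^T)=2q-1$. From now on, $J_\mu$ and $\Phi$ refer to this new triple.

For the lower bound, take $\beta^2=\mu\kappa_N$ and $(x,i\beta x)=(i\beta-J_\mu)^{-1}(0,e_N)$. Then
$$(\mu C+A-\beta^2)x+(\sigma\mu+i\beta)(b\cdot x)b=e_N.$$
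Pairing with $e_N$ gives $|b\cdot x|\asymp\mu^{q-1}$. The dissipation identity yields
$$\Phi(\mu)\geqslant\beta^2|b\cdot x|^2\asymp\mu^{2q-1}.$$

For the upper bound, take $x,\lambda,\eta$ as in (3.6) for the new triple. It suffices to prove $|x|\lesssim\varepsilon^{1-q}\eta$, since (3.6) then gives $\Phi=\eta^2\lesssim\mu^{2q-1}$. We may assume that $|x|\geqslant\eta$. Write $x=\sum\xi_je_j$ and $\theta=b\cdot x$. By (3.6),
$$\theta=\sum_j\gamma_j\xi_j=O(\varepsilon^{1/2}\eta),\qquad(\lambda-\kappa_j)\xi_j=\sigma\theta\gamma_j+O(\varepsilon\eta).\tag{5.8}$$

The $\kappa_j$ are uniformly separated, so all the $\xi_j$ but one are $O(\varepsilon^{1/2}\eta)$. By the first relation, the exceptional index is $N$. Hence $|\xi_N|\geqslant|x|/2\geqslant\eta/2$ for small $\varepsilon$.

The equation with $j=N$ in (5.8) now gives $\lambda=c_N+O(\varepsilon)$. The other equations and the choice of $\sigma$ give
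$$\sum_{j<N}\gamma_j\xi_j=\theta+O(\varepsilon\eta).$$
Therefore $\gamma_N\xi_N=O(\varepsilon\eta)$, and $|x|\lesssim\varepsilon^{1-q}\eta$, as required. ∎

### 5.3. Conclusion

Under (G1)–(G3), the non-exponential rates of strongly stable systems (1.1) with $n$ undamped directions are precisely
$$t^{-1/2},\ t^{-1/4},\ t^{-1/6},\ \dots,\ t^{-1/(2n(n+1))}.$$
The equal-speed rate of [14] is the first in this list, and every set of distinct speeds allows the last. Three questions are left open.

1. For boundary and Kelvin–Voigt damping, Theorem 2.3 gives only a lower bound. What are the exact rates?
2. In Theorem 2.2(1), the matrix $D$ comes from the construction. What is the largest $p$ for a prescribed noncommuting pair $(C,D)$?
3. Does a bound depending only on $n$ survive when $A$ depends on the space variable?
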